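# Lower bounds on the maximum error of consistent methods for biproportional apportionment

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimax method of Serafini and Simeone keeps every region-party pair within one seat of its fair share, but it is not consistent. We determine how much accuracy consistency costs. For consistent methods defined for all numbers of regions and parties, the least possible worst-case error, over instances with at most $m$ regions and $n$ parties and any house size, is exactly $(m-1)(n-1)/2$. No other axiom is assumed. The divisor method with standard rounding attains this value. Among such methods with bounded error on $2\times2$ instances, it also has the least asymptotic worst-case error for every limiting shape of the fair shares and every norm. If consistency is required only inside one $m\times n$ territory, an error of order $mn$ remains unavoidable, already with $O(mn)$ seats, provided that the method rounds the fair shares up or down on $2\times2$ instances. If only the restriction half of the consistency axiom is required inside that territory, the optimal error has order $m\sqrt n$, for $m\ge n\ge2$.

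**Key words:** electoral systems, biproportional apportionment, uniformity, fair shares, Ramsey theory, discrepancy.

## 1 Introduction

An electoral law that prescribes both the seats of each region and the seats of each party must still decide how many seats a party wins in a region. If seats were divisible, the natural answer would be the *fair share* matrix, obtained by rescaling the rows and columns of the vote matrix until the prescribed totals are met. For an integral answer one would like two things:

(i) (ACCURACY) each region-party pair gets nearly its fair share;

(ii) (CONSISTENCY) if some parties pool the seats they won in some regions and apply the method again, with the inherited totals, the result is confirmed.

Balinski and Demange [2, 3] included (ii), under the name of Uniformity, among the axioms characterizing the biproportional divisor methods. Serafini and Simeone [14] pursued (i), by minimizing the maximum absolute error with respect to target quotas. When the targets are the fair shares, their error is below one seat, as in the controlled rounding of Cox and Ernst [6]. They single out the failure of consistency as a main weakness of their method. They also report that the divisor method with standard rounding, which they denote by TT, misses a fair share by about 1.08 seats on Spanish data.

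Can the minimax method be repaired? The characterization in [2] does not settle this, since a consistent method may give up the other axioms. It may treat regions differently, be discontinuous or non-monotone in the votes, and use no multipliers at all.

For vector apportionment the conflict between (i) and (ii) is classical. Under standard assumptions, symmetry among them, Balinski and Young [4] showed that uniform methods cannot stay within the quota, and they identified Webster's method as the one that stays near it; see also [12]. The sharp error bounds of the linear divisor methods are given by Janson [9, Theorem 3.3], who refers to earlier work of Kopfermann.

For matrices, the closest result we know is due to Mathieu and Verdugo [11]. For every rounding rule, the divisor apportionment may violate the rounded fair shares, and its $\ell_1$ distance from the fair shares can be arbitrarily large. Their bounds concern divisor methods only.

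Here we treat all consistent methods and obtain the following results.

- A consistent method defined for all sizes has worst-case error at least $(m-1)(n-1)/2$ in a single cell, over instances with at most $m$ regions and $n$ parties. TT attains this value (Theorem 3). For comparison, the corresponding error of Webster's method with $n$ parties is $(n-1)/2$.
- Among these methods, with bounded error on $2\times2$ instances, TT is optimal separately for each pattern of zero votes and each cell (Corollary 1). In large houses it is optimal for each shape of the fair shares and each norm (Theorem 2).
- A method designed for one $m\times n$ territory still errs by $\Omega(mn)$ seats, a fixed fraction of the house, if it is consistent and stays within the fair shares on $2\times2$ instances (Theorem 4).
- Inside one territory, half of the Uniformity axiom, or an approximate form of it, costs only $\Theta(m\sqrt n)$ seats, for $m\ge n\ge 2$ (Theorem 5 and Corollary 2).

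Definitions are collected in Sec. 2. Sec. 3 expresses the error through the cuts of a network and derives the upper bounds. Sec. 4 describes the instances used in all the lower bounds. Methods defined for all sizes are studied in Sec. 5, and methods for a fixed territory in Sec. 6. In Sec. 7 we return to the minimax method.

## 2 Uniform methods and error measures

Let $M$ and $N$ be finite sets of regions and parties, and let $V=[v_{ij}]$ be a nonnegative real matrix of votes. Let $r$ and $p$ be positive integer vectors of region and party totals, both with sum $H$. The *pattern* $E:=\{(i,j):v_{ij}>0\}$ is regarded as a bipartite graph on $M\cup N$.

A *fractional apportionment* is a nonnegative matrix that vanishes outside $E$ and has row sums $r$ and column sums $p$. It is an *apportionment* if it is integral. A *scaling* of $V$ is a matrix $[\lambda_iv_{ij}\mu_j]$ with all $\lambda_i,\mu_j>0$.

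We call $(V,r,p)$ an *instance* if some fractional apportionment is positive on all of $E$. This always holds when the votes are positive, and we then call the instance *positive*. In an instance exactly one fractional apportionment is a scaling of $V$ [2, 3]. It is the *fair share* matrix $q$. The *error* of an apportionment $x$ is $\|x-q\|_\infty$. If it is less than 1, then $x$ *stays within the fair shares*.

A *method* assigns to each instance a nonempty set of apportionments, its *outputs*. It may use the names of the regions and parties. Worst-case errors are taken over all outputs, so a method with a tie-breaking rule counts as a method of its own.

Given an apportionment $x$ and sets $I\subseteq M$, $J\subseteq N$, consider the submatrix $V_{IJ}$ together with the row and column sums of $x_{IJ}$. If these data form an instance, we call it a *part*.

**Definition 1.** *A method is* uniform, *or* consistent, *if for every output $x$ and every part:*

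(U1) *$x_{IJ}$ is an output for the part;*

(U2) *replacing $x_{IJ}$ in $x$ by any output for the part gives an output for the original instance.*

For single-valued methods (U2) follows from (U1).

The outputs of TT are the apportionments $x$ such that $\|x-y\|_\infty\le1/2$ for some scaling $y$ of $V$. Every instance has such an apportionment, and TT is uniform [2, 3].

A *rectangle* is a set of cells $Q=I\times J$. We write $d(Q)$ for the sum of the entries of a matrix $d$ over a set of cells $Q$. The votes in our constructions are rational. Multiplying all the votes in a construction by a common denominator leaves the proofs unchanged, so the lower bounds also hold for integer votes.

## 3 Error bounds

Fix a pattern $E$. A *circulation* is an element of $\mathbb R^E$ whose row and column sums are all zero.

Let $B$ be the edge-node incidence matrix of $E$, with one column deleted for each connected component. It has full column rank, its range consists of the vectors $(a_i+b_j)_{(i,j)\in E}$, and the kernel of $B^\top$ consists of the circulations. A maximal square submatrix $B_F$ has determinant $\pm1$ if its edge set $F$ is a spanning forest (a spanning tree in each component), and $0$ otherwise.

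For positive weights $w\in\mathbb R^E$ let $W:=\operatorname{diag}(w)$ and

$$P_w:=\mathrm{Id}-WB(B^\top WB)^{-1}B^\top .$$

The map $P_w$ fixes the circulations and annihilates the vectors $(w_{ij}(a_i+b_j))$. It is continuous in $w$, and $P_{tw}=P_w$ for $t>0$. Although the fair shares depend nonlinearly on the data, these linear maps describe the error exactly.

**Lemma 1.** *Let $x$ be an apportionment of an instance with fair shares $q$, and let $y$ be any scaling of $V$. Then $x-q=P_w(x-y)$ for some $w$ with each $w_e$ between $y_e$ and $q_e$.*

*Proof.* By the mean value theorem, $y_e-q_e=w_e(\ln y_e-\ln q_e)$ with $w_e$ between $y_e$ and $q_e$. Both matrices are scalings of $V$, so $\ln y_{ij}-\ln q_{ij}$ has the form $a_i+b_j$. Hence $P_w(y-q)=0$. Since $x-q$ is a circulation, $x-q=P_w(x-q)=P_w(x-y)$. ∎

For a spanning forest $F$, let $P_F\varepsilon$ be the unique circulation that agrees with $\varepsilon$ outside $F$. The next lemma is Kirchhoff's formula for electrical networks (see [5]). We include its short proof.

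**Lemma 2.** *$P_w=\sum_F\pi_FP_F$, where $\pi$ is the probability distribution on spanning forests with $\pi_F$ proportional to $\prod_{e\in F}w_e$.*

*Proof.* Solve $B^\top WBa=B^\top Wg$ by Cramer's rule and expand both determinants by the Cauchy–Binet formula. This gives $a=\sum_F\pi_FB_F^{-1}R_Fg$, where $R_F$ denotes restriction to $F$. Thus $(B^\top WB)^{-1}B^\top W=\sum_F\pi_FB_F^{-1}R_F$. Transposing and multiplying on the right by $B^\top$, we get

$$\mathrm{Id}-P_w=\sum_F\pi_F\,R_F^\top(B_F^\top)^{-1}B^\top .$$

The matrix multiplying $\pi_F$ sends $\varepsilon$ to the vector supported on $F$ with the same row and column sums as $\varepsilon$. That vector is $\varepsilon-P_F\varepsilon$. ∎

A *bond* is an inclusionwise minimal nonempty edge cut. Equivalently, it is the set of edges between two connected node sets that partition a component. Let $b_f$ be the largest size of a bond containing the cell $f$.

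Each side of a bond contains a spanning tree. So in a component with $m'$ regions and $n'$ parties a bond has at most $m'n'-(m'+n'-2)$ edges. For patterns with at most $m$ regions and $n$ parties this gives

$$b_f-1\le(m-1)(n-1). \tag{1}$$

Equality holds for the complete $m\times n$ pattern. For $f=(i,j)$, take region $i$ and all parties other than $j$ as one side.

Now let $F$ be a spanning forest. If $f\notin F$, then $(P_F\varepsilon)_f=\varepsilon_f$, and $b_f\ge2$ because $f$ lies on a cycle.

If $f=(i,j)\in F$, let $S$ be the node set of the component of $F-f$ containing $i$. Let $\delta^+$ be the set of cells of $E$ with region in $S$ and party outside $S$. Let $\delta^-$ be the set of those with party in $S$ and region outside $S$. Their union is a bond that meets $F$ only in $f\in\delta^+$. A circulation has equal sums over $\delta^+$ and $\delta^-$, whence

$$(P_F\varepsilon)_f=\varepsilon(\delta^-)-\varepsilon(\delta^+\setminus\{f\}). \tag{2}$$

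By Lemma 2, for all positive $w$,

$$|(P_w\varepsilon)_f|\le(b_f-1)\,\|\varepsilon\|_\infty . \tag{3}$$

Lemma 1, (1) and (3) yield the upper bound.

**Theorem 1.** *In an instance with at most $m$ regions and $n$ parties, every output $x$ of TT satisfies*

$$|x_f-q_f|\le\frac{b_f-1}2\le\frac{(m-1)(n-1)}2,\qquad f\in E.$$

∎

## 4 Bordered instances

A general method has no multipliers for us to analyze. We shall instead control the multipliers of the fair shares of its parts, by adding one large region and one large party.

Let $z$ be a $k\times l$ matrix with entries in $[0,h]$, and let $K$ be a positive integer. Extend $z$ to a matrix $u$ by a row $0$ and a column $0$, with

$$u_{i0}\in[Kl,Kl+1),\qquad u_{0j}\in[Kk,Kk+1),\qquad u_{00}\in[Kkl,Kkl+1),$$

chosen so that all row and column sums are integers. The *bordered instance* of $z$ has votes $u$, and its totals are the row and column sums of $u$. Its house size is at most $(3K+h+3)kl$. The cells of $z$ are called *inner*.

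**Lemma 3.** *For all $h,C>0$ and $0<\eta<1$ there is $K$, independent of $k$, $l$ and $z$, with the following property. Let $x$ be an apportionment of the bordered instance whose restriction to each positive $2\times2$ part has error at most $C$. Then, for every nonempty inner rectangle $Q=I\times J$, the rows $I\cup\{0\}$ and the columns $J\cup\{0\}$ define a part, and its fair shares $q$ satisfy*

$$|q_{ij}-z_{ij}|\le\eta,\qquad(i,j)\in Q, \tag{4}$$

$$|x_{00}-q_{00}|\ge|(x-z)(Q)|-\eta|Q|. \tag{5}$$

*Moreover $|x_{ij}-z_{ij}|\le C+\eta$ in every inner cell.*

*Proof.* Put $g:=h+1+C$ and take $K>g$. Every fractional apportionment $y$ of the bordered instance satisfies

$$y_{i0}=u_{i0}+\sum_{j\ge1}(z_{ij}-y_{ij}),\qquad y_{0j}=u_{0j}+\sum_{i\ge1}(z_{ij}-y_{ij}),\qquad y_{00}=u_{00}-\sum_{i,j\ge1}(z_{ij}-y_{ij}).$$

Since $y\ge0$,

$$\frac{y_{i0}}{u_{i0}},\ \frac{y_{0j}}{u_{0j}}\le1+\frac hK,\qquad\frac{y_{00}}{u_{00}}\ge1-\frac hK. \tag{6}$$

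If the inner entries of $y$ are at most $g$, then also

$$\frac{y_{i0}}{u_{i0}},\ \frac{y_{0j}}{u_{0j}}\ge1-\frac gK,\qquad\frac{y_{00}}{u_{00}}\le1+\frac gK. \tag{7}$$

Let $q$ be the fair share matrix of any part containing row $0$ and column $0$. Substituting $q$ for the corresponding entries of $x$ gives a fractional apportionment $y$ of the whole instance. Since $q$ is a scaling of a submatrix of $u$,

$$q_{ij}=z_{ij}\,\frac{y_{i0}}{u_{i0}}\,\frac{y_{0j}}{u_{0j}}\,\frac{u_{00}}{y_{00}} \tag{8}$$

in the inner cells of the part. By (6), $q_{ij}\le z_{ij}+\eta$ if $K$ is large enough in terms of $h$ and $\eta$.

By (6) we have $x_{00}>0$. So if an inner entry $x_{ij}$ is positive, then $\{0,i\}\times\{0,j\}$ has positive votes and positive totals, and is a part. The hypothesis gives $x_{ij}\le z_{ij}+\eta+C\le g$. Hence (7) applies to $x$, which is therefore positive on row $0$ and column $0$.

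Now take any $Q$. For each $(i,j)\in Q$ with $z_{ij}>0$, add a small amount to $x_{ij}$ and $x_{00}$, and subtract it from $x_{i0}$ and $x_{0j}$. This shows that $(I\cup\{0\})\times(J\cup\{0\})$ defines a part. The corresponding $y$ has inner entries at most $g$. So (7) and (8) give $q_{ij}\ge z_{ij}-\eta$ if $K$ is large enough in terms of $h$, $C$ and $\eta$. This proves (4).

On the part, $x-q$ is a circulation, so $x_{00}-q_{00}=(x-q)(Q)$. Together with (4) this gives (5). The last assertion follows from (4) with $Q=\{(i,j)\}$ when $z_{ij}>0$, and is trivial when $z_{ij}=0$. ∎

## 5 Optimality of standard rounding

In this section methods are defined for all numbers of regions and parties. We identify two patterns if they differ only in the names of the regions and parties.

A *shape* is a positive vector $w\in\mathbb R^E$ with sum 1. A sequence of instances with pattern $E$ *has shape $w$* if $H\to\infty$ and $q/H\to w$.

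Fix a seminorm $\|\cdot\|$ on $\mathbb R^E$, such as an $\ell_p$ norm or the absolute value of one entry. For a method $A$, let $D_A(w)$ be the supremum of $\limsup\|x-q\|$ over all sequences of shape $w$ and all choices of outputs $x$.

**Theorem 2.** *Let $A$ satisfy (U1) and have bounded error on positive $2\times2$ instances. Then, for every pattern, every shape $w$ and every seminorm,*

$$D_A(w)\ \ge\ \omega:=\max\{\|P_w\varepsilon\|:\|\varepsilon\|_\infty\le1/2\}\ =\ D_{\mathrm{TT}}(w).$$

The idea is to find, inside one very large instance, a family of parts on which $A$ rounds each cell by a rule depending on that cell alone. The rounding errors can then be chosen independently. The construction adapts the standard proof of the induced Ramsey theorem for bipartite graphs (see [7, Sec. 9.3]).

We use Ramsey's theorem [13]: for all positive integers $c,s,s'$ there is $R$ such that, in any $c$-coloring of the $s$-subsets of $\{1,\dots,R\}$, some set of $s'$ elements has all its $s$-subsets of one color.

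*Proof.* *Upper bound for TT.* An output has $\|x-y\|_\infty\le1/2$ for a scaling $y$. By Lemma 1, $x-q=P_{w'}(x-y)$ with $w'$ between $y$ and $q$. By Theorem 1, $y-q$ is bounded. Hence $w'/H\to w$ along a sequence of shape $w$, and $P_{w'}\to P_w$. So $D_{\mathrm{TT}}(w)\le\omega$.

Since TT satisfies the hypotheses of the theorem, it remains to prove $D_A(w)\ge\omega$.

*The large instance.* Let the regions of $E$ be $1,\dots,m$. Let the integer $C\ge1$ bound the error of $A$ on positive $2\times2$ instances. Fix an integer $L\ge2$ and take $R$ from Ramsey's theorem with

$$c=(2C+4)^{L|E|},\qquad s=mL,\qquad s'=m(2L-1).$$

List any $mL$-subset $S$ of $\{1,\dots,R\}$ in increasing order and cut it into $m$ consecutive groups of $L$ elements. Denote the elements of group $i$ by $S(i,0)<\dots<S(i,L-1)$.

Let $t$ be so large that $a_e:=\lfloor tw_e\rfloor>C+1$ for all $e\in E$. The matrix $z$ has a row $(i,\alpha)$ for each region $i$ and each $\alpha\in\{1,\dots,R\}$. It has a column $(j,S)$ for each party $j$ and each $mL$-subset $S$. Its entries are

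$$z_{(i,\alpha),(j,S)}:=\begin{cases}0&\text{if }(i,j)\notin E,\\ a_{ij}+\ell/L&\text{if }(i,j)\in E\text{ and }\alpha=S(i,\ell),\\ a_{ij}&\text{otherwise.}\end{cases}$$

Border $z$ as in Lemma 3, with $\eta=1/2$, and let $x$ be an output of $A$. By (U1) the lemma applies, so $|x-z|\le C+1$ in all inner cells.

*Extraction of cellwise rules.* Color each $S$ by the array of integers

$$x_{(i,S(i,\ell)),(j,S)}-a_{ij},\qquad(i,j)\in E,\quad0\le\ell<L.$$

These integers lie in $[-C-1,C+2]$, so at most $c$ colors occur. Let $Y$ be a set of $m(2L-1)$ elements all of whose $mL$-subsets have the same color, say $(\rho_e(\ell))$. Cut $Y$ into $m$ consecutive groups of $2L-1$ elements, and let $\alpha_i$ be the middle element of group $i$.

Let $\sigma\in\{0,\dots,L-1\}^E$ be arbitrary, and put $\sigma_{ij}:=0$ outside $E$. For each party $j$ form $S_j\subseteq Y$ as follows. From each group $i$ take $\alpha_i$, the $\sigma_{ij}$ elements just before it, and the $L-1-\sigma_{ij}$ elements just after it. Then $S_j(i,\sigma_{ij})=\alpha_i$.

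The rows $(i,\alpha_i)$ and the columns $(j,S_j)$ therefore form a submatrix with pattern $E$, in which cell $e$ has

$$\text{votes }\ a_e+\sigma_e/L,\qquad\text{seats }\ x^\sigma_e:=a_e+\rho_e(\sigma_e)>0.$$

It is a part, and $x^\sigma$ is an output for it by (U1). Let $q^\sigma$ be its fair share matrix and put $\varepsilon^\sigma_e:=\rho_e(\sigma_e)-\sigma_e/L$. Lemma 1, with $y$ equal to the votes, gives

$$x^\sigma-q^\sigma=P_{w'}\,\varepsilon^\sigma$$

with $w'$ between the votes and $q^\sigma$. Since $\|\varepsilon^\sigma\|_\infty\le C+1$, inequality (3) shows that $q^\sigma$ and $w'$ both equal $tw+O(1)$. Consequently these parts have shape $w$ as $t\to\infty$, and, uniformly in $\sigma$,

$$x^\sigma-q^\sigma=P_w\,\varepsilon^\sigma+o(1). \tag{9}$$

*Choice of $\sigma$.* Let $\varepsilon^*$ attain the maximum $\omega$. By the Hahn–Banach theorem there is a linear functional $\psi$ with $|\psi|\le\|\cdot\|$ and $\psi(P_w\varepsilon^*)=\omega$. Write $\psi(P_w\varepsilon)=\sum_e\gamma_e\varepsilon_e$. Then $\sum_e|\gamma_e|\ge2\omega$.

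For each $e$, the $L$ integers $L\rho_e(\ell)-\ell$ are distinct, because they are distinct modulo $L$. So the largest and the smallest of the numbers $\rho_e(\ell)-\ell/L$ differ by at least $1-1/L$. Choose $\sigma^+$ to maximize, and $\sigma^-$ to minimize, each term $\gamma_e\varepsilon_e^\sigma$ separately. Then

$$\|P_w\varepsilon^{\sigma^+}\|+\|P_w\varepsilon^{\sigma^-}\|\ \ge\ \sum_e\gamma_e\big(\varepsilon_e^{\sigma^+}-\varepsilon_e^{\sigma^-}\big)\ \ge\ 2\Big(1-\frac1L\Big)\omega .$$

For each $t$, one of the two terms on the left is at least $(1-1/L)\,\omega$. By (9), $D_A(w)\ge(1-1/L)\,\omega$, and $L$ is arbitrary. ∎

**Corollary 1.** *Let $A$ be as in Theorem 2, and let $f$ be a cell of a pattern $E$. The supremum of $|x_f-q_f|$ over the outputs of $A$ on instances with pattern $E$ is at least $(b_f-1)/2$. Equality holds for TT.*

*Proof.* Take a largest bond containing $f$. Let $F$ be a spanning forest containing $f$ and a spanning tree of each side of the bond. By (2), the maximum of $|(P_F\varepsilon)_f|$ over $\|\varepsilon\|_\infty\le1/2$ is $(b_f-1)/2$.

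Let $w$ be proportional to $1$ on $F$ and to $\theta$ elsewhere. By Lemma 2, $P_w\to P_F$ as $\theta\to0$. Apply Theorem 2 with the seminorm $\|d\|=|d_f|$. The equality for TT follows from Theorem 1. ∎

**Theorem 3.** *Let $m,n\ge2$, and let $A$ be a method that satisfies (U1) and is defined at least on the positive instances of all sizes. The supremum of its error over positive instances with at most $m$ regions and $n$ parties is at least*

$$\frac{(m-1)(n-1)}2 .$$

*For TT it equals this value.*

*Proof.* If the error is unbounded on positive $2\times2$ instances, there is nothing to prove. Otherwise apply Corollary 1 to the complete $m\times n$ pattern, for which (1) is an equality. For this pattern every instance in the proof of Theorem 2 is positive. The upper bound for TT is Theorem 1. ∎

**Example.** Suppose that $w_{ij}=\alpha_i\beta_j$ for positive probability vectors $\alpha$ and $\beta$, so that each party has the same relative strength in all regions. Then

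$$P_w\varepsilon=(\mathrm{Id}-\alpha\mathbf 1^\top)\,\varepsilon\,(\mathrm{Id}-\mathbf 1\beta^\top),$$

since the right-hand side fixes the circulations and annihilates the range of $WB$. The optimal asymptotic error in cell $(i,j)$ is therefore

$$\tfrac12\,\big(1+(m-2)\alpha_i\big)\big(1+(n-2)\beta_j\big).$$

Each factor in parentheses is twice the sharp bound for Webster's vector method [9]. The value is below 2 when all regions are equal in size and all parties are equal in size. It approaches $(m-1)(n-1)/2$ when one region and one party dominate. Thus a quadratic worst case is compatible with small errors on balanced data.

## 6 Methods for a fixed territory

The proof of Theorem 2 applies uniformity to an instance far larger than the one in which the error appears. A lawmaker may care only about one list of regions and parties. We now show that a method tailored to that list still has an error of order $mn$, under a mild condition on $2\times2$ instances.

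Fix $M$ and $N$ with $|M|=m$ and $|N|=n$. A *method for the territory* is defined on the positive instances whose regions belong to $M$ and whose parties belong to $N$.

**Theorem 4.** *Let $m\ge4$ and $n\ge3$. Consider a uniform method for the territory that stays within the fair shares on $2\times2$ instances. On some instance with at most $\kappa mn$ seats, where $\kappa$ is an absolute constant, it has an output with error greater than*

$$\frac1{40}\Big\lfloor\frac{m-1}3\Big\rfloor\Big\lfloor\frac{n-1}2\Big\rfloor .$$

*Proof.* We may assume that the method is single-valued. Indeed, order the cells of $M\times N$ and keep only the lexicographically smallest output of each instance. Its restriction to a part is an output by (U1), and it is the smallest one by (U2).

Put

$$a:=\Big\lfloor\frac{m-1}3\Big\rfloor,\qquad b:=\Big\lfloor\frac{n-1}2\Big\rfloor,\qquad\tau:=\frac{ab}{40},\qquad\eta:=\frac1{2000}.$$

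Reserve a region and a party for the border. Among the others choose disjoint sets $I_1,I_2$ of $a$ and $2a$ regions, and disjoint sets $J_1,J_2$ of $b$ parties each. Call the blocks $I_1\times J_1$ and $I_2\times J_2$ *even*, and the other two blocks *odd*. Take $K$ from Lemma 3 with $h=C=1$.

*Two elections.* Let $z$ equal $1/2$ on all four blocks, and let $x$ be the output for its bordered instance. By (U1), Lemma 3 applies. By (4), the fair share of an inner cell $(i,j)$ in the part $\{0,i\}\times\{0,j\}$ is at most 1. Hence $x_{ij}\in\{0,1\}$.

Define a second inner matrix $z'$ from $x$ by the following table.

| value of $z'_{ij}$ | $x_{ij}=0$ | $x_{ij}=1$ |
|---|---|---|
| even blocks | $\eta$ | $1/2$ |
| odd blocks | $1/2$ | $1-\eta$ |

Let $x'$ be the output for the bordered instance of $z'$. Its inner entries are 0 or 1 for the same reason.

Both instances, and hence all their parts, have at most $(3K+4)mn$ seats. Suppose that the error is at most $\tau$ on all these parts. By (5), every inner rectangle $Q$ then satisfies

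$$|(x-z)(Q)|\le\tau+\eta|Q|,\qquad|(x'-z')(Q)|\le\tau+\eta|Q|. \tag{10}$$

*Many cells keep their votes and change their seats.* Mark an inner cell if $z'_{ij}=1/2$ and $x'_{ij}\ne x_{ij}$. In an even block the marked cells are those with $x_{ij}=1$ and $x'_{ij}=0$. There the indicator of the marked cells is at least

$$x_{ij}-x'_{ij}\ \ge\ \frac14-\eta+\frac12(x_{ij}-z_{ij})-(x'_{ij}-z'_{ij}),$$

where we used $z'_{ij}\le x_{ij}/2+\eta$. In an odd block the same holds with $x,x',z,z'$ replaced by their complements to 1.

A rectangle $Q$ contained in one block has $|Q|\le2ab$. By (10), the number of its marked cells is at least

$$\Big(\frac14-\frac{5\eta}2\Big)|Q|-\frac{3\tau}2\ \ge\ \frac{|Q|}4-\frac{ab}{25}. \tag{11}$$

*Four marked cells form a rectangle.* Let $s$ be the number of rows of $I_1$ with fewer than $b/6$ marks in $J_1$. Then (11) gives $sb/6\ge sb/4-ab/25$, so $s<a/2$. The same holds for $J_2$. Hence some row $i\in I_1$ has sets of marked columns $N_1\subseteq J_1$ and $N_2\subseteq J_2$, each of size at least $b/6$.

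Now let $s$ be the number of rows of $I_2$ with no mark in $N_1$. Then (11) gives $0\ge sb/24-ab/25$, so $s<a$. The same holds for $N_2$. Since $|I_2|=2a$, some row $i'\in I_2$ has marks in columns $j\in N_1$ and $j'\in N_2$.

On $\{i,i'\}\times\{j,j'\}$ the two outputs are

$$x=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad x'=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

The two parts are the same instance: they have the same regions and parties, all votes equal to $1/2$, and all totals equal to 1. By (U1) this instance has two different outputs, a contradiction. ∎

By Theorem 1 the order $mn$ is best possible.

**Remark.** The hypothesis on $2\times2$ instances holds for TT and for the minimax method with fair share targets. It also follows from two axioms of [2], applied to $2\times2$ instances alone. Exactness says that an integral fair share matrix is the only output. Monotonicity says that raising $v_{ij}$ alone cannot lower $x_{ij}$.

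Indeed, as $v_{11}$ increases, $q_{11}$ increases continuously through the open interval between the extreme feasible values of $x_{11}$. Either $\lceil q_{11}\rceil$ is the largest feasible value, or $v_{11}$ can be raised until the fair share equals it. In both cases $x_{11}\le\lceil q_{11}\rceil$. The lower bound is symmetric, and the four cells have the same absolute error.

Unlike Theorem 3, Theorem 4 uses (U2). We now show that it must. For this we need a rounding whose errors nearly cancel on every rectangle. It is obtained by rounding one binary digit at a time, a technique from discrepancy theory [10] that has also been used for matrix rounding [8].

Put $\Gamma:=\sqrt{mn(m+n)}$, with $m,n\ge2$.

**Lemma 4.** *Every instance with at most $m$ regions and $n$ parties has an apportionment $x$ that stays within the fair shares and satisfies $|(x-q)(Q)|\le3\Gamma$ for all rectangles $Q$.*

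*Proof.* The fractional apportionments between $\lfloor q\rfloor$ and $\lceil q\rceil$ form a flow polytope with integral vertices. So it contains a point within $\ell_1$ distance $\Gamma/10$ of $q$ whose entries are multiples of $2^{-s}$, for some $s$.

If $s\ge1$, the cells holding odd multiples of $2^{-s}$ form a graph with even degrees. Remove edge-disjoint 4-cycles from it as long as possible, and decompose the remainder into cycles. Along each cycle add and subtract $2^{-s}$ alternately. The new point lies in the same polytope, and its entries are multiples of $2^{-(s-1)}$.

The remainder has no 4-cycle, so its row degrees satisfy $\sum_id_i(d_i-1)\le n(n-1)$. By the Cauchy–Schwarz inequality it has at most $m+n\sqrt m\le2\Gamma$ cells.

There are at most $mn/4$ removed 4-cycles, and each changes the sum over a given rectangle by $0$ or $\pm2^{-s}$. Choose their signs independently and uniformly. By Hoeffding's inequality, their total effect on that rectangle exceeds $2^{-s}\Gamma/\sqrt2$ in absolute value with probability at most $2e^{-(m+n)}$. There are at most $2^{m+n}$ rectangles, and $2(2/e)^{m+n}<1$. Hence some choice of signs works for all rectangles.

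This step changes each rectangle sum by at most $2^{-s}(2+1/\sqrt2)\Gamma$. Repeating it down to $s=0$, we reach an apportionment whose rectangle errors are at most $(1/10+2+1/\sqrt2)\Gamma<3\Gamma$. ∎

**Theorem 5.** *Let $m\ge n\ge2$. Every method for the territory that satisfies (U1) has worst-case error at least $(m-1)\sqrt{n-1}/14$. Some method for the territory satisfies (U1), stays within the fair shares on $2\times2$ instances, and has error at most $9m\sqrt n$.*

*Proof.* For the lower bound we may assume that the worst-case error is finite. Put $k:=m-1$ and $l:=n-1$. Border the $k\times l$ matrix $z\equiv1/2$ as in Lemma 3, take an output $x$, and let $d:=x-z$ on the inner cells. Then all $|d_{ij}|\ge1/2$.

We use the classical argument for the Gale–Berlekamp switching game (see [1]). For independent uniform signs $\xi_j$, the sum $X_i:=\sum_j\xi_jd_{ij}$ has $\mathbb EX_i^2\ge l/4$ and $\mathbb EX_i^4\le3(\mathbb EX_i^2)^2$. Hölder's inequality gives $\mathbb E|X_i|\ge\sqrt{l/12}$. So there are row signs $\zeta_i$ and column signs $\xi_j$ with

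$$\sum_{i,j}\zeta_i\,\xi_j\,d_{ij}\ge k\sqrt{l/12}.$$

The signs divide the inner cells into four rectangles, and one of them has $|d(Q)|\ge k\sqrt l/(8\sqrt3)$. Since $8\sqrt3<14$, the bound follows from (5) and (U1), provided that $\eta$ was chosen small enough in terms of $l$.

For the upper bound, let the outputs be all apportionments $x$ for which some scaling $y$ of $V$ satisfies

$$\|x-y\|_\infty<1,\qquad|(x-y)(Q)|\le3\Gamma\quad\text{for all rectangles }Q.$$

Outputs exist by Lemma 4, with $y=q$. Both conditions pass to submatrices, so (U1) holds.

By Lemma 1 and (3), the error is less than 1 on $2\times2$ instances. In general, the sets $\delta^+$ and $\delta^-$ in (2) are rectangles. So Lemmas 1 and 2 bound the error by $1+6\Gamma\le9m\sqrt n$. ∎

## 7 Comparison with the minimax method

One might keep the accuracy of the minimax method and ask only that a recomputation move few seats. Say that a method has *drift* at most $\Delta$ on a part if every output for the part differs from the inherited seats $x_{IJ}$ by at most $\Delta$ in each cell. The next result assumes no axiom.

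**Corollary 2.** *Let $m\ge n\ge2$.*

*(a) Suppose that a method defined for all sizes has error at most $\tau$ on instances with at most $m$ regions and $n$ parties. Suppose also that it has drift at most $\Delta$ on all parts within these dimensions, whatever instance they come from. Then $\tau+\Delta\ge(m-1)(n-1)/2$.*

*(b) If a method for an $m\times n$ territory has error at most $\tau$ and drift at most $\Delta$, then $\tau+\Delta\ge(m-1)\sqrt{n-1}/14$. Some method for the territory stays within the fair shares and has drift at most $9m\sqrt n+1$.*

*Proof.* Enlarge the method by declaring every restriction of an output to a part to be an output for that part. The enlarged method satisfies (U1), and its error on the instances in question is at most $\tau+\Delta$. The lower bounds follow from Theorems 3 and 5.

For the last assertion, output the apportionment of Lemma 4. Its restrictions are outputs of the method constructed in Theorem 5, so they are within $9m\sqrt n$ of the fair shares of the part. The recomputed seats are within 1 of those fair shares. ∎

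The table summarizes the optimal worst-case errors with respect to the fair shares, for $m\ge n\ge 2$ (with $m\ge4$ and $n\ge3$ in the third row).

| Requirement | Optimal error | Attained by |
|---|---|---|
| none | less than 1 | minimax method [14] |
| (U1) in one territory | $\Theta(m\sqrt n)$ | method of Theorem 5, up to a constant factor |
| (U1), (U2) and $2\times2$ error below 1, in one territory | $\Theta(mn)$ | TT, up to a constant factor |
| (U1) for all sizes, with or without (U2) | $(m-1)(n-1)/2$ | TT |

Serafini and Simeone also use the regional quotas $r_iv_{ij}/\sum_{j'}v_{ij'}$ as targets. They prove that the minimax error is at most 2 when these quotas are positive and the party totals round their column sums [14, Theorem 8]. No method defined for all sizes can match this guarantee if it is uniform and invariant under scalings of the real vote matrix.

Indeed, for such a method we may replace the votes by the fair shares in the instances of Theorem 3. The regional quotas then equal the fair shares, and their column sums equal the party totals. The worst-case error on these instances is still at least $(m-1)(n-1)/2$.

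Two questions about a fixed territory remain open. We have not determined the best constant in Theorem 4, so TT is known to be optimal there only up to a constant factor. We also do not know whether the hypothesis on $2\times2$ instances can be removed from that theorem.
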